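# Near-Optimal Random Reshuffling for Nonconvex-Concave Minimax Problems with Concave Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for variance-reduced shuffling methods on nonconvex minimax problems are no better than those of full-gradient methods. We determine, up to logarithmic factors, the dimension-free gradient complexity of shuffling when each of the $n$ components is smooth and concave in the dual variable. If the average is strongly concave with condition number $\kappa$, the complexity of reaching $\epsilon$-stationarity is $\epsilon^{-2}$ times the median of $(n\kappa)^{1/2}$, $n$ and $(n\kappa)^{2/3}$. If the average is only concave and the dual domain is bounded, it is $n\epsilon^{-2}+\sqrt n\,\epsilon^{-3}$. These statements hold for $n$ and $\kappa$ above absolute constants and for sufficiently small $\epsilon$. The upper bounds are attained by a proximal gradient descent-ascent method with random reshuffling. The lower bounds apply to all randomized algorithms that visit each component once per epoch, even in an adaptively chosen order. For $\kappa\gtrsim n$, and for concave problems at high accuracy, the method is near-optimal even among algorithms with unrestricted access to the components.

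## I. Introduction

Robust learning, data poisoning and policy evaluation all lead to finite-sum minimax problems of the form

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),\tag{P}$$

where $f$ is nonconvex in $x$. In many such models the dual variable is a vector of sample weights, a Fenchel multiplier, or the parameter of a convex learner. Concavity in $y$ then holds for each sample separately. We study this situation in the nonconvex-strongly concave (NC-SC) and nonconvex-concave (NC-C) cases.

With sampling with replacement, variance reduction improves the dependence on $n$ [3], [4]. Under mean-squared smoothness, the optimal NC-SC rate is $\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}\epsilon^{-2}$ up to logarithms [5], [6]. The known NC-C rate at high accuracy is $n^{3/4}\epsilon^{-3}$ [7], [8]. For individually smooth components with bilinear coupling, Zhou [5] obtains $(n+\sqrt{n\kappa})\epsilon^{-2}$ and leaves nonlinear coupling open.

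Implementations usually read the data in shuffled epochs instead. Shuffling methods for nonconvex minimax problems were analyzed in [9], [10]. Jiang, Zhu, So, Cui and Sun [1] added variance reduction and proved an $O(n\kappa^2\epsilon^{-2})$ bound for NC-SC problems. They proposed the NC-C case as a further direction. Their bound is linear in $n$, as are the corresponding bounds for nonconvex minimization [11], [12]. The lower bounds collected in the survey [13] concern particular update rules, so they do not say whether this factor is necessary. This leaves the following question.

*How many gradients does a shuffling method need for (P), and when can it match sampling with replacement?*

The answer is governed by

$$\mathcal R(n,\kappa):=\begin{cases}(n\kappa)^{2/3},&\kappa\le\sqrt n,\\ n,&\sqrt n\le\kappa\le n,\\ (n\kappa)^{1/2},&\kappa\ge n.\end{cases}$$

Let $l$ be the smoothness constant of the components, $\Delta$ the initial primal gap, and $D$ the dual diameter. For concave components and $n$ above an absolute constant, our contributions are as follows.

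- We give a random reshuffling method that uses $\tilde O(n+\mathcal R\,l\Delta\epsilon^{-2})$ gradients for NC-SC problems and $\tilde O((n+\sqrt n\,lD/\epsilon)\,l\Delta\epsilon^{-2})$ for NC-C problems (Theorem 4.1). The coupling may be nonlinear. For large $\kappa$, or small $\epsilon$ in the NC-C case, this improves the general with-replacement rates above by a factor $n^{1/4}$ on our class.
- We show that, for small $\epsilon$, no shuffling method improves these bounds by more than logarithmic factors (Theorem 5.1). This requires $\kappa$ above an absolute constant in the NC-SC case, and $lD/\epsilon\gtrsim n^{1/4}\log n$ in the NC-C case.
- We locate the threshold at which shuffling stops being a restriction. It costs a polynomial factor when $\kappa$ is polynomially smaller than $n$, and at most logarithmic factors when $\kappa\gtrsim n$ (Remark 5.1).

Concavity of every component is not assumed in [1], and our upper bounds need it. Unlike the method of [1], ours has nested loops. Our hard instances have very large dimension.

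The proofs build on several earlier ideas. The inner update is the shuffled SVRG step of [1], [16]. We analyze it with the permutation coupling of [14]; large steps for reshuffled convex SGD are obtained in [15]. The outer loop is of Catalyst type [4], [7], and carrying a recursive estimator [17] across proximal centers follows [5]. The lower bounds use chains and random rotations [18], dual paths [4], [19] with randomly owned edges [5], [6], and a weak signal spread over many components [20]. Iterates that record the samples already used appear in lower bounds for SGD [21].

We write $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ in estimates denote positive absolute constants whose values may change. Section II fixes the setting, Section III describes the method, and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

## II. Problem Setup and Preliminaries

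Let $\mathcal Y$ be closed and convex, let $(x_0,y_0)\in\mathbb R^d\times\mathcal Y$ be the initial point, and put $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. Throughout, $n$ exceeds a sufficiently large absolute constant.

**Assumption 2.1.** Each $f_i$ has an $l$-Lipschitz gradient on $\mathbb R^d\times\mathbb R^d$ and is concave in $y\in\mathbb R^d$. Moreover, $\Phi(x_0)-\inf\Phi\le\Delta$, and one of the following holds.

- **(NC-SC)** $f(x,\cdot)$ is $\mu$-strongly concave, with $\kappa=l/\mu$. Its maximizer $y^*(x)$ over $\mathcal Y$ satisfies $\|y_0-y^*(x_0)\|\le D$.
- **(NC-C)** $\mathcal Y$ has diameter at most $D$.

The following facts are standard; see, for example, [2].

**Lemma 2.1.** The function $\Phi$ is $l$-weakly convex. Its envelope $P(x)=\min_{x'}\{\Phi(x')+l\|x'-x\|^2\}$ has gradient $2l(x-x^\circ(x))$, where $x^\circ(x)$ is the minimizer. In the NC-SC case, $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa l$-Lipschitz, and $\nabla\Phi(x^\circ(x))=\nabla P(x)$.

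**Definition 2.1.** A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ in the NC-SC case, or $\mathbb E\|\nabla P(\hat x)\|^2\le\epsilon^2$ in the NC-C case.

A query returns the value and gradient of one component at an arbitrary point. Algorithms may be randomized and have a fixed query budget.

**Definition 2.2.** A *shuffling method* works in epochs, the last of which may be incomplete. In an epoch it visits every component exactly once. A visit is a nonempty block of consecutive queries to that component. The order may be chosen adaptively. Under *random reshuffling*, the orders are independent uniform permutations.

## III. Proximal Gradient Descent-Ascent with Random Reshuffling

Divide the objective by $l$, so that $l=1$. In the NC-C case, replace each $f_i$ by $f_i-\frac\mu2\|y-y_0\|^2$, where

$$\mu=\min\{1,\epsilon^2/(16D^2)\}.\tag{1}$$

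In both cases, $f_i$ is now $2$-smooth, $1$-weakly convex in $x$ and concave in $y$. The average is $\mu$-strongly concave with $\mu=1/\kappa\le1$. The analysis uses only these properties.

Set

$$\tau=\max\{\mu,2^{18}/n\}\le1,\qquad L=40/\tau,\qquad\bar\kappa=1+\tau/\mu.$$

For $z=(x,y)$, use the norm $|z|^2=\|x\|^2+\tau\|y\|^2$ and its inner product $\langle\cdot,\cdot\rangle_\tau$. Let $\Pi$ be the projection onto $\mathbb R^d\times\mathcal Y$, and define

$$F_i(z)=\big(\nabla_xf_i(z)+2x,\ y-\tau^{-1}\nabla_yf_i(z)\big),\qquad F=\frac1n\sum_iF_i.$$

We say that $z$ *solves* an operator $G$ if it solves the variational inequality $z=\Pi(z-G(z))$. For a center $w=(\bar x,\bar y)$, put $w^\sharp=(2\bar x,\bar y)$ and let $J(w)$ solve $F-w^\sharp$. Thus $J(w)$ is the saddle point of

$$f(x,y)+\|x-\bar x\|^2-\tfrac\tau2\|y-\bar y\|^2 .$$

**Algorithm 1: Sweep$(z,v,w,b)$.** Set $z^0=z$ and $\eta=1/\sqrt{bL}$. With the next $b$ indices $\pi^0,\dots,\pi^{b-1}$ of the current permutation, compute

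$$z^{j+1}=\Pi\Big(z^j-\eta\big[F_{\pi^j}(z^j)-F_{\pi^j}(z)+v-w^\sharp\big]\Big).$$

Return one of $z^0,\dots,z^{b-1}$, chosen uniformly.

**Algorithm 2: Tracker.** The tracker holds a point $u$ and receives centers one at a time. For each center $w$ it updates and returns $u$, in one of two modes.

- *Full mode.* Repeat $k_0$ times: use one epoch to compute $v=F(u)$, and the next to set $u\leftarrow\mathrm{Sweep}(u,v,w,n)$.
- *Recursive mode.* Before each group of $q$ centers, use one epoch to compute $v=F(u)$. Serve the whole group during the next epoch. For each center, set $u^+=\mathrm{Sweep}(u,v,w,b)$, add to $v$ the average of $F_i(u^+)-F_i(u)$ over the next $b$ indices, and set $u\leftarrow u^+$. Each unused component is charged one query.

**Algorithm 3: Outer step from $z_t=(x_t,y_t)$.** Set $\bar y^0=y^0=y_t$. For $k=0,\dots,N$, send $(x_t,\bar y^k)$ to the tracker, let $y^{k+1}$ be the dual part of its answer, and set

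$$\bar y^{k+1}=y^{k+1}+\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}(y^{k+1}-y^k).$$

The last answer is $z_{t+1}$.

The complete method performs step $0$ with high accuracy and steps $1,\dots,T$ with moderate accuracy. It then draws $\hat t$ uniformly from $[T]$. In the NC-C case it outputs $x_{\hat t}$. In the NC-SC case it performs one more accurate step from $z_{\hat t}$ and outputs the primal part. The parameters are specified in Section IV.

**Remark 3.1.** Each visit uses at most two gradients. If the random output indices are drawn in advance, only $O(1)$ vectors are stored. For $\kappa\gtrsim n$, the dual step per sample is of order $1/l$, whereas the analysis in [1] requires order $1/(nl)$.

## IV. Convergence Analysis

### A. Basic Operator Properties

Concavity of the components enters through the next lemma. It shows that the weighted norm makes every component operator cocoercive.

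**Lemma 4.1.** For all $i$, $z$ and $z'$,

$$\langle F_i(z)-F_i(z'),z-z'\rangle_\tau\ge\max\big\{|z-z'|^2,\ |F_i(z)-F_i(z')|^2/L\big\}.$$

*Proof.* Call the left side $m$, and let $K=f_i+\|x\|^2$. Then $m-\tau\|y-y'\|^2$ is the sum of

$$K(x',y)-K(z)-\langle\nabla_xK(z),x'-x\rangle,\qquad K(z)+\langle\nabla_yK(z),y'-y\rangle-K(x,y'),$$

and the same two expressions with $z$ and $z'$ exchanged. The function $K$ is $1$-strongly convex in $x$, and is concave and $2$-smooth in $y$. Hence

$$m\ge|z-z'|^2+\tfrac14\|\nabla_yf_i(x,y)-\nabla_yf_i(x,y')\|^2 .$$

It follows that $\|\nabla_yf_i(z)-\nabla_yf_i(z')\|^2\le8m$. The dual block therefore contributes at most $18m/\tau$ to $|F_i(z)-F_i(z')|^2$. The primal block contributes at most $16\|z-z'\|^2\le16m/\tau$. ∎

In particular, $F_i$ is $L$-Lipschitz, and $I-\eta F_i$ is nonexpansive for $\eta\le2/L$.

For $R\subseteq[n]$, let $F_R$ be the average of $F_i$ over $R$, and define the metric

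$$\rho_R(z,z')^2=|z-z'|^2+\frac1{L|R|}\sum_{i\in R}|F_i(z)-F_i(z')|^2 .$$

Write $\rho=\rho_{[n]}$. Then $|z-z'|\le\rho(z,z')\le\sqrt{2L}\,|z-z'|$.

Suppose $z$ and $z'$ solve $F+e$ and $F+e'$ for constant vectors $e,e'$. Adding the two variational inequalities gives $\langle F(z)-F(z'),z-z'\rangle_\tau\le|e-e'||z-z'|$. Lemma 4.1 then yields

$$\rho(z,z')\le\sqrt2\,|e-e'|,\qquad\text{and hence}\qquad\rho(J(w),J(w'))\le3|w-w'|.\tag{2}$$

### B. Controlling the Bias of Reshuffling

The first estimate allows a sweep to consume an entire permutation.

**Lemma 4.2.** Suppose a sweep reads a uniform permutation of $R$, where $36L\le b\le|R|$. Let $z^*$ solve $F_R-F_R(z)+v-w^\sharp$. Then its output $\hat z$ satisfies

$$\mathbb E\rho_R(\hat z,z^*)^2\le32\sqrt{L/b}\ \rho_R(z,z^*)^2 .$$

*Proof.* Let $G_i=F_i-F_i(z)+v-w^\sharp$, with average $G$ over $R$. Put $\xi_i=G_i(z^*)-G(z^*)$, and let $\sigma^2$ be the average of $|\xi_i|^2$. The $\xi_i$ are the centered versions of $F_i(z^*)-F_i(z)$, so

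$$|z-z^*|^2+\sigma^2/L\le\rho_0^2:=\rho_R(z,z^*)^2 .$$

Define

$$m=\frac1b\sum_{j<b}\mathbb E\langle F_{\pi^j}(z^j)-F_{\pi^j}(z^*),z^j-z^*\rangle_\tau,\qquad\gamma^2=\frac1b\sum_{j<b}\mathbb E|G_{\pi^j}(z^j)-G(z^*)|^2 .$$

Lemma 4.1 gives $\gamma^2\le2Lm+2\sigma^2$.

Fix $k<b$. Exchange position $k$ of the permutation with an independent position $I$, uniform among all $|R|$ positions. Let $\tilde z^k$ be the $k$-th iterate for the new permutation. That permutation is uniform and independent of $I$, and its $I$-th entry is $\pi^k$. So $\tilde z^k$ has the law of $z^k$ and is independent of $\pi^k$.

If $I\ge k$, then $\tilde z^k=z^k$. If $I=j<k$, the two runs differ in one step, and nonexpansiveness gives

$$|\tilde z^k-z^k|\le\eta|G_{\pi^j}(z^j)-G_{\pi^k}(z^j)|.$$

The pairs $(z^j,\pi^j)$ and $(z^j,\pi^k)$ have the same law. Consequently

$$\mathbb E|\tilde z^k-z^k|^2\le4\eta^2\gamma^2,\qquad\big|\mathbb E\langle\xi_{\pi^k},z^k-z^*\rangle_\tau\big|\le2\eta\sigma\gamma.\tag{3}$$

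Since $z^*=\Pi(z^*-\eta G(z^*))$, we have

$$|z^{j+1}-z^*|^2\le\big|z^j-z^*-\eta(G_{\pi^j}(z^j)-G(z^*))\big|^2 .$$

Expanding, summing over $j$ and using (3) gives

$$2m\le\frac{|z-z^*|^2}{\eta b}+\eta\gamma^2+4\eta\sigma\gamma\le\frac{|z-z^*|^2}{\eta b}+6\eta Lm+8\eta\sigma^2 .$$

Here $\eta L=1/(\eta b)=\sqrt{L/b}\le1/6$. Thus $m\le8\sqrt{L/b}\,\rho_0^2$ and $\gamma^2\le5L\rho_0^2$.

Finally, by independence,

$$\frac1{|R|}\sum_{i\in R}\mathbb E|F_i(z^k)-F_i(z^*)|^2=\mathbb E|F_{\pi^k}(\tilde z^k)-F_{\pi^k}(z^*)|^2 .$$

Replace $\tilde z^k$ by $z^k$ using (3), apply Lemma 4.1, and average over $k$. This gives $\mathbb E\rho_R(\hat z,z^*)^2\le3m+8L\eta^2\gamma^2$, which proves the claim. ∎

Now let the tracker start at $u_0$ and receive centers $w_0,\dots,w_{K-1}$, each depending on the earlier answers. Let $u_{k+1}$ be its answer to $w_k$, and put

$$r_k=\rho(u_k,J(w_k)),\qquad\delta_k=\rho(u_{k+1},J(w_k)).$$

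**Lemma 4.3.** For $0<\theta\le1$, the full mode achieves

$$\sum_k\mathbb E\delta_k^2\le\theta\Big(\mathbb Er_0^2+\sum_{k\ge1}\mathbb E|w_k-w_{k-1}|^2\Big)\tag{4}$$

with $O(nK\log(2/\theta))$ queries. If $L^2\le c\theta^3n$, the recursive mode achieves (4) with $O(n+K(nL)^{2/3}/\theta)$ queries.

*Proof.* Let $\vartheta$ be a small absolute multiple of $\theta$. By (2), $r_k\le\delta_{k-1}+3|w_k-w_{k-1}|$. It therefore suffices to prove

$$\sum_k\mathbb E\delta_k^2\le C\vartheta\sum_k\mathbb E(r_k^2+\delta_k^2).\tag{5}$$

Since $L\le n/4096$, Lemma 4.2 shows that each repetition in the full mode halves the expected squared error. So $k_0=\lceil\log_2(1/\vartheta)\rceil$ gives (5).

In the recursive mode, take

$$q=\big\lfloor\tfrac\vartheta2(n/L^2)^{1/3}\big\rfloor\ge1,\qquad b=\lceil qL/\vartheta^2\rceil,\qquad p=2qb/n .$$

Then $qpL\le\vartheta$. While a group is being served, the set $R$ of unread indices has size at least $(1-p)n$. Given the past, its order is uniform. The Lipschitz property gives

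$$|(F_R-F)(z)-(F_R-F)(z')|\le2pL|z-z'|,\qquad\tfrac12\rho^2\le\rho_R^2\le2\rho^2 .\tag{6}$$

Let $e_k=v-F(u_k)$ when $w_k$ arrives. The target $z^*$ of the sweep solves $F-w_k^\sharp+e$ for a vector with $|e|\le|e_k|+2pL|z^*-u_k|$. By (2) and the triangle inequality, $\rho(z^*,J(w_k))\le2|e_k|+4\vartheta r_k$. Lemma 4.2 and (6) now give

$$\mathbb E\delta_k^2\le C\big(\vartheta\,\mathbb Er_k^2+\mathbb E|e_k|^2\big).\tag{7}$$

Within a group, condition on the past including $u_{k+1}$. The increment $e_{k+1}-e_k$ has mean of norm at most $2pL(r_k+\delta_k)$, by (6). It is a sample average without replacement, up to a shift, so its variance is at most $2L(r_k+\delta_k)^2/b$. The error is zero at the start of each group. Apply Cauchy–Schwarz to the means and orthogonality to the centered increments:

$$\sum_k\mathbb E|e_k|^2\le\Big(8q^2p^2L^2+\frac{4qL}b\Big)\sum_k\mathbb E(r_k+\delta_k)^2 .$$

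The coefficient is at most $12\vartheta^2$. With (7), this proves (5). The number of epochs is $2\lceil K/q\rceil$. ∎

### C. Main Convergence Theorem

Let $z^\circ(\bar x)=(x^\circ(\bar x),y^\circ(\bar x))$ be the saddle point of $f+\|x-\bar x\|^2$. Then $J(\bar x,y^\circ(\bar x))=z^\circ(\bar x)$. Put

$$a_t=\|x_t-x^\circ(x_t)\|,\qquad d_t=|z_t-z^\circ(x_t)|,\qquad h_t=|z_{t+1}-z^\circ(x_t)| .$$

For two centers $\bar x_1,\bar x_2$, strong monotonicity gives

$$\|x_1^\circ-x_2^\circ\|^2+\mu\|y_1^\circ-y_2^\circ\|^2\le2\langle\bar x_1-\bar x_2,x_1^\circ-x_2^\circ\rangle .$$

So $z^\circ$ is $2\sqrt{\bar\kappa}$-Lipschitz into the norm $|\cdot|$. Also, $P(x_{t+1})\le\Phi(x^\circ(x_t))+h_t^2$. Hence

$$d_{t+1}\le3\sqrt{\bar\kappa}\,(a_t+h_t),\qquad P(x_{t+1})\le P(x_t)-a_t^2+h_t^2 .\tag{8}$$

**Lemma 4.4.** Let $0<\zeta\le1$, $N=\lceil C\sqrt{\bar\kappa}\log(\bar\kappa/\zeta)\rceil$ and $\theta=c\zeta/(N\bar\kappa^6)$. Run a block of consecutive outer steps from $z_s$, with a tracker that starts at $z_s$ and satisfies (4). Then, with sums over the block,

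$$\sum_t\mathbb Eh_t^2\le\zeta\Big(\mathbb E\rho(z_s,J(z_s))^2+\sum_t\mathbb Ed_t^2\Big).$$

In particular, a single step satisfies $\mathbb Eh_s^2\le C\zeta L\,\mathbb Ed_s^2$.

*Proof.* We use the following case of [22, Proposition 4]. Apply Nesterov's constant-momentum method to a $1$-smooth, $\bar\kappa^{-1}$-strongly convex function, with gradient errors $e_j$. With $\omega=(1-\bar\kappa^{-1/2})^{1/2}$, the objective gaps satisfy

$$\sqrt{\mathrm{gap}_k}\le\omega^k\Big(\sqrt{2\,\mathrm{gap}_0}+\sqrt{2\bar\kappa}\sum_{j=1}^k\omega^{-j}\|e_j\|\Big).$$

The saddle value defining $J(x_t,\bar y)$, as a function of $\bar y$, is the upper Moreau envelope of a $\mu$-strongly concave function. In the norm $\sqrt\tau\|\cdot\|$, it is $1$-smooth and $\bar\kappa^{-1}$-strongly concave. Its maximizer is $y^\circ(x_t)$, and a unit gradient step gives the dual part of $J(x_t,\bar y)$. Algorithm 3 is therefore Nesterov's method for this function.

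Let $\hat\delta_t$ be the largest tracking error in step $t$. The quoted bound gives

$$\sqrt\tau\|\bar y^k-y^\circ(x_t)\|\le C\bar\kappa^{3/2}(\omega^kd_t+\hat\delta_t).$$

By (2), it follows that

$$h_t\le C\bar\kappa^{3/2}(\omega^Nd_t+\hat\delta_t).\tag{9}$$

Thus all centers of step $t$, and the next center $z_{t+1}$, lie within $C\bar\kappa^{3/2}(d_t+\hat\delta_t)$ of $z^\circ(x_t)$. By (4),

$$\sum_t\mathbb E\hat\delta_t^2\le\theta\,\mathbb E\rho(z_s,J(z_s))^2+C\theta N\bar\kappa^3\sum_t\mathbb E(d_t^2+\hat\delta_t^2).$$

Absorb the $\hat\delta_t$ terms on the right and substitute into (9). This proves the first claim. The second follows from $\rho(z_s,J(z_s))\le(\sqrt{2L}+3)d_s$. ∎

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\epsilon^2\le l\Delta$. Under random reshuffling, the method of Section III finds an $\epsilon$-stationary point with

$$O\Big(\Big(n+\mathcal R(n,\kappa)\frac{l\Delta}{\epsilon^2}\Big)\log^2\Big(2\kappa+\frac{lD}\epsilon\Big)\Big)$$

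queries in the NC-SC case, and with

$$O\Big(\Big(n+\sqrt n\,\frac{lD}\epsilon\Big)\frac{l\Delta}{\epsilon^2}\log^2\Big(2+\frac{lD}\epsilon\Big)\Big)$$

queries in the NC-C case.

*Proof.* Normalize $l=1$ and consider first the NC-SC case. We have $a_0^2\le\Delta$. Since $y^\circ(x_0)=y^*(x^\circ(x_0))$, we also have $d_0\le D+C\kappa\sqrt\Delta$. Perform step $0$ in the full mode with $\zeta=(2\kappa+D/\epsilon)^{-C}$. Lemma 4.4 then gives $L\,\mathbb Eh_0^2\le\Delta$.

Perform steps $1,\dots,T$ as one block, with $\zeta=c/\bar\kappa$. Comparing with $z^\circ(x_0)$ and using (2) gives

$$\rho(z_1,J(z_1))\le\sqrt{2L}\,h_0+3(a_0+h_0).$$

Lemma 4.4 and the first inequality in (8) therefore imply

$$\sum_{t=0}^T\mathbb Eh_t^2\le\frac12\sum_{t=0}^T\mathbb Ea_t^2+C\Delta .$$

Summing the second inequality in (8) gives $\sum_t\mathbb Ea_t^2\le C\Delta$. Hence

$$\mathbb E\|\nabla P(x_{\hat t})\|^2\le C\Delta/T,\qquad\mathbb Ed_{\hat t}^2\le C\bar\kappa\Delta/T.\tag{10}$$

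The last step, with the same accuracy as step $0$, returns $\hat x$ with $\kappa^2\mathbb E\|\hat x-x^\circ(x_{\hat t})\|^2\le\Delta/T$. By Lemma 2.1, $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\Delta/T$. Take $T=\lceil C\Delta/\epsilon^2\rceil$.

The two accurate steps cost $O((n+\sqrt{n\kappa})\log^2(2\kappa+D/\epsilon))$ queries. For the other steps there are three cases.

- If $\kappa\le c\sqrt n$, then $N$ and $1/\theta$ are bounded. The recursive mode costs $O(n+T(n\kappa)^{2/3})$.
- If $c\sqrt n<\kappa\le n$, they are still bounded. The full mode costs $O(nT)$.
- If $\kappa>n$, then $\bar\kappa=O(\kappa/n)$. The full mode costs $O(T\sqrt{n\kappa}\log^2\bar\kappa)$.

In the NC-C case, regularization lowers $\Phi$ by an amount in $[0,\mu D^2/2]$. The initial gap is thus at most $2\Delta$. The objectives defining $x^\circ$ are $1$-strongly convex, so $\nabla P$ changes by at most $\sqrt{2\mu}\,D\le\epsilon/2$. The result follows from (10), with $\kappa=O(1+D^2/\epsilon^2)$ by (1) and $\mathcal R\le n+\sqrt{n\kappa}$. ∎

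## V. Lower Bounds

We first reduce arbitrary algorithms to a process that discloses basis vectors one query at a time. We then build a chain of stages, each of which is slow to disclose. Auxiliary notation in this section is independent of Sections III and IV.

Fix the following smooth functions on $\mathbb R$.

- The function $\alpha$ is nondecreasing, vanishes exactly on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$. Put $\chi(s)=1-\alpha(s/2)$.
- The function $\psi$ is bounded and vanishes on $(-\infty,1/8]$. It satisfies $0\le\psi'\le4$, with $\psi'=4$ on $[1/4,20]$.

Let $\beta>0$ be a sufficiently small absolute constant. Constants in $O(\beta^k)$ do not depend on $\beta$.

### A. Reduction to Disclosed Subspaces

Consider a product of two Euclidean spaces, primal and dual. Let $\mathcal B$ be the union of a basis of each. These bases need not be orthogonal. For $B\subseteq\mathcal B$, let $V_B$ be its span and $P_B$ the orthogonal projection onto $V_B$.

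A *disclosure rule* with radius $\varrho>0$ maintains an increasing set $B$. At a query $(i,z)$ with $z\in V_B$, it enlarges $B$ to a set $B^+$ such that

$$\nabla f_i(z')\in V_{B^+}\quad\text{for all }z'\in V_B\text{ with }\|z'-z\|\le\varrho .$$

It may also add vectors between queries.

**Lemma 5.1.** Let each $f_i$ be $L$-smooth and $\mu$-strongly concave in $y$, with $\nabla_yf_i(0)=0$. Let the dual domain be a centered ball, possibly of infinite radius. Let $e_*$ be a primal unit basis vector orthogonal to the rest of $\mathcal B$. Assume that

- $\langle\nabla\Phi(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$;
- $\|\nabla\Phi(x)\|\ge g>0$ whenever $\langle e_*,x\rangle\le1$.

Fix a disclosure rule and a query budget. For large $d$, there are random functions $\hat f_i$ on $\mathbb R^d\times\mathbb R^d$ with the following properties, where the dual ball keeps its radius.

1. Each $\hat f_i$ is $CL$-smooth and $\mu/2$-strongly concave in the dual variable. The maximizer at the primal origin is $0$, and the primal gap is at most doubled.
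2. With probability at least $0.9$, a run of any algorithm coincides with an *ideal run*. In the ideal run, $B$ follows the rule, and the answer to a query to $i$ depends on the original functions only through $f_i$ and $\nabla f_i$ on $V_B$.
3. On the same event, if $e_*$ is undisclosed at the end, then $\|\nabla\hat\Phi\|\ge g/3$ everywhere within distance $1/2$ of the output.

The parameters of the construction can be chosen in common for finitely many instances.

*Proof.* **Rounding.** Choose $C_0\ge1$ such that, for all $z$ and all $A,B\subseteq\mathcal B$,

$$\operatorname{dist}(z,V_{A\cap B})^2\le C_0\big(\operatorname{dist}(z,V_A)^2+\operatorname{dist}(z,V_B)^2\big).$$

Put $\iota=1/(8C_0)$ and $c_0=\iota^{|\mathcal B|/2}/3$. Let $A(z)$ minimize $\operatorname{dist}(z,V_A)^2-\iota^{|A|}$, with ties broken in a fixed order. Comparison with $\mathcal B$ gives $\operatorname{dist}(z,V_{A(z)})^2\le\iota^{|A(z)|}$.

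Suppose $\operatorname{dist}(z,V_B)\le3c_0$. If $A=A(z)$ were not contained in $B$, the objective of $A\cap B$ would be at most $2C_0\iota^{|A|}-\iota^{|A|-1}<-\iota^{|A|}$. This is impossible, so $A(z)\subseteq B$. By Pythagoras, $A(z)=A(P_Bz)$.

Define $\Pi_\sigma z=P_{A(z/\sigma)}z$. Then $\|z-\Pi_\sigma z\|\le\sigma$, and

$$\operatorname{dist}(z,V_B)\le3c_0\sigma\quad\Longrightarrow\quad\Pi_\sigma z=\Pi_\sigma P_Bz\in V_B.\tag{11}$$

**Smoothing.** Put $g_i=f_i+L\|y\|^2$. Let $g_{i,\sigma}$ be the convolution of

$$z\mapsto g_i(\Pi_\sigma z)+\langle\nabla g_i(\Pi_\sigma z),z-\Pi_\sigma z\rangle\tag{12}$$

with a smooth radial probability density, dilated to have support radius $c_0\sigma$. The function (12) differs from $g_i$ by at most $2L\sigma^2$. Thus the values and gradients of $g_{i,\sigma}$ converge uniformly to those of $g_i$ as $\sigma\to0$, and $\|\nabla^2g_{i,\sigma}\|\le C_1$. Here and below, $C_1$ may depend on the original instance but not on $\sigma$ or $d$.

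Fix $0<\xi\le c_0$. Call $\sigma$ *good at $z$* if no distance $\operatorname{dist}(z,V_A)$ lies in $(\xi\sigma,2\sigma)$. In that case, consider the family of sets $A$ whose distance is at most $\xi\sigma$. If $\|z'-z\|\le2c_0\sigma$, then $A(z'/\sigma)$ belongs to this family and is contained in every member. So $\Pi_\sigma$ is one fixed projection $P_A$ on this ball.

By reflection symmetry of the density, near $z$ we have

$$g_{i,\sigma}(z)=\bar g(P_Az)+\langle\bar G(P_Az),z-P_Az\rangle,$$

where $\bar g$ and $\bar G$ are convolutions of $g_i$ and $\nabla g_i$ along $V_A$. Also $\|D^2\bar G\|\le C_1/\sigma$. For $h=h_1+h_2\in V_A\oplus V_A^\perp$, the Hessian form at $z$ is therefore

$$\langle D\bar G\,h_1,h_1+2h_2\rangle+O(C_1\xi)\|h\|^2 .$$

The main term is at most $9L\|h\|^2$ in absolute value.

Now let $h$ be a dual direction. The dual part of $D\bar G\,h_1$ is $(2L-\mu)h_1-k$, where $\langle k,h_1\rangle\ge\|k\|^2/L$. This follows by averaging the cocoercivity inequality for the convex function $-f_i(x,\cdot)-\frac\mu2\|\cdot\|^2$. The main term is then at most

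$$(2L-\mu)\|h_1\|^2+L\|h_2\|^2\le(2L-\mu)\|h\|^2 .$$

**Embedding.** Let $U$ consist of independent uniformly random isometric embeddings of the two factors into $\mathbb R^d$. For $Z=(X,Y)$ and $\sigma_j=(\xi/2)^j\sigma_0\le1$, define

$$\hat f_i(Z)=\frac1J\sum_{j=1}^J\chi(\sigma_j\|Z\|)\,g_{i,\sigma_j}(U^\top Z)-L\|Y\|^2+20L(\|X\|-R)_+^2 .$$

At any point, at most $2^{|\mathcal B|}$ scales are not good, and at most one cutoff is in transition. Each exceptional term contributes at most $C_1/J$ to the Hessian. Take $\xi$ small and $J$ large. Then $\hat f_i$ is $\mu/2$-strongly concave in $Y$, and without its last term it is $12L$-smooth. Near the origin $\Pi_\sigma=0$, so $\nabla\hat f_i(0)=U\nabla f_i(0)$.

Choose $R$ such that $\langle\nabla\Phi(x),x\rangle\ge g\|x\|$ for $\|x\|\ge R/2$. Without the last term, the primal function is $12L$-weakly convex. That term therefore forces $\langle\nabla\hat\Phi(X),X\rangle\ge g\|X\|$ outside some radius $R'$ that is independent of $\sigma_0$ and $d$.

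Inside this radius, the dual maximizers are uniformly bounded. As $\sigma_0\to0$, the values and gradients of $\hat\Phi$ converge there to those of $\Phi(x)+20L(\|X\|-R)_+^2$, where $x=U^\top X$. The convergence is uniform in $d$. The limiting gradient is $U\nabla\Phi(x)+\nu X$ with $\nu\ge0$.

If $\|x\|\ge R/2$, this gradient has norm at least $g$. If $\|x\|<R/2$ and $\nu>0$, then $\|X-Ux\|\ge\|x\|$. The norm is then at least $\max\{\|\nabla\Phi(x)\|-\nu\|x\|,\nu\|x\|\}$. For small $\sigma_0\le\varrho/2$, we thus obtain claim 1 and

$$\|\nabla\hat\Phi(X)\|\ge g/3\quad\text{if }\langle Ue_*,X\rangle\le1\text{ or }\|X\|\ge R'.\tag{13}$$

**Information.** In the ideal run, apply the rule at $P_BU^\top Z$, and answer with $\Pi_\sigma P_B$ in place of $\Pi_\sigma$ in (12). This answer uses only $f_i$ and $\nabla f_i$ on $V_B$, and only the restriction of $U$ to $V_{B^+}$. Given the past and the disclosed part of $U$, the rest of $U$ therefore remains uniform in each factor. Each query satisfies

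$$\mathbb E\big[\operatorname{dist}(U^\top Z,V_B)^2\mid\text{past}\big]\le\frac{|\mathcal B|\,\|Z\|^2}{d-|\mathcal B|}.$$

If $\|Z\|>2/\sigma_J$, the real and ideal answers coincide. Otherwise, by (11), they coincide when this distance is at most $c_0\sigma_J$. The same estimate applies to an output of norm at most $R'+1$, and larger outputs are covered by (13). Markov's inequality and a union bound prove claims 2 and 3 for large $d$. ∎

### B. A Chain of Modules

A *module* consists of numbers $\eta\in(0,1]$, $\Lambda\ge1$ and $\mu>0$, functions $\phi_i(\xi,s)$ with $s\in\mathbb R$, and quadratics

$$Q_i(\xi,y)=\langle y,M_i\xi\rangle-\tfrac12\langle y,H_iy\rangle-\tfrac12\langle\xi,S\xi\rangle .$$

Dropping the index $i$ denotes the average. Put $\Psi(\xi)=\frac12\|\xi\|^2+\eta^{-1}\max_yQ(\xi,y)$. We require the following.

- **(M1)** $Q_i$ is $C\Lambda$-smooth and $H_i\succeq\mu I$. Also $0\preceq S\preceq I/2$, $M^\top H^{-1}M\preceq I$ and $\Psi(\xi)\ge\frac14\|\xi\|^2$.
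- **(M2)** $\phi_i$ is $\Lambda$-smooth, with $0\le\phi_i\le\Lambda$, $\|\nabla\phi_i\|^2\le\Lambda$ and $\partial_s\phi_i\ge0$.
- **(M3)** If $\|\nabla\Psi(\xi)-\nabla_\xi\phi(\xi,s)\|\le\beta^2$, then $\partial_s\phi(\xi,s)\ge\beta^4\operatorname{sech}^2s$.

Take primal variables $x=(\xi_j,s_j)_{j\le T}$ and dual variables $(y_j)_{j\le T}$. Set $s_0=1$ and define

$$\begin{aligned}f_i=\sum_{j=1}^T\Big\{Q_i(\xi_j,y_j)+\eta\Big[&\tfrac12\|\xi_j\|^2+\operatorname{dist}(s_j,[0,1])^2-\psi(s_j)-\alpha(s_j)(1+\tanh s_{j-1})\\&-\alpha(s_{j-1})\big((1-\alpha(s_j))\phi_i(\xi_j,s_j)+\Lambda\alpha(s_j)\big)\Big]\Big\}.\end{aligned}\tag{14}$$

Different stages may use modules with different components but the same averages.

**Lemma 5.2.** Suppose that the dual domain is the whole space, or that $\eta=1$ and it is a centered ball of radius at least $4\sqrt{\Lambda/\mu}$. Then (14) satisfies the hypotheses of Lemma 5.1 with $L=C\Lambda$, $g=\eta\beta^4/2$ and $e_*$ the direction of $s_T$. Its primal gap is at most $C\eta\Lambda T$.

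*Proof.* Smoothness follows from (M1) and (M2), because each variable occurs in at most two summands. The subtracted terms are bounded and have bounded gradients. The gap bound and the growth condition follow from $\Psi\ge\frac14\|\xi\|^2$ in the unconstrained case, and from $S\preceq I/2$ in the constrained case.

Suppose $s_T\le1$ and $\|\nabla\Phi(x)\|<g$. Put $\gamma_j=\alpha(s_{j-1})(1-\alpha(s_j))$ and $s_{T+1}=0$. Every subtracted term in (14) is nondecreasing in every $s_j$. Hence, whenever $s_j\le1$,

$$-\eta^{-1}\partial_{s_j}\Phi\ge2(-s_j)_++\psi'(s_j)+\alpha(s_{j+1})\operatorname{sech}^2s_j+\gamma_j\partial_s\phi(\xi_j,s_j).\tag{15}$$

So $s_j\le1$ implies $|s_j|<1/4$ and $s_{j+1}\le1$. Let $k\ge1$ be the first index with $s_k\le1$. Then $\gamma_k=1$, and all other $\gamma_j$ vanish.

In the constrained case, let $\nu\ge0$ be the multiplier of the ball. Then

$$\nabla_{\xi_j}\Phi=\big(I-S+M^\top(H+\nu I)^{-1}M\big)\xi_j-\gamma_j\nabla_\xi\phi .$$

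It follows that $\sum_j\|\xi_j\|^2\le16\Lambda$. By (M1), the unconstrained maximizer has squared norm at most $16\Lambda/\mu$, so it is feasible.

In both cases, therefore, $\nabla_{\xi_k}\Phi=\eta(\nabla\Psi-\nabla_\xi\phi)$. Now (M3) and (15) give $|\partial_{s_k}\Phi|>g$, a contradiction. ∎

### C. A Module That Requires a Second Visit

The module has three parts. The first can be passed only by combining many components. The second records a set of these components in the primal iterate and magnifies the record. The third is a concave dual link held only by the recorded components, which cannot be queried again in the same epoch.

For a finite set $I$ and $0<\omega^2\le|I|$, let $\mathcal H(I,\omega)$ be $\mathbb R^I$ with the inner product

$$\langle a,a'\rangle=\lambda\,t(a)t(a')+\omega^2\sum_ea_ea'_e,\qquad t(a)=\sum_ea_e,\qquad\lambda=1-\omega^2/|I| .$$

Its basis is the standard basis $(v_e)$. Gradients are taken in this inner product, and $|\cdot|_2$ denotes the ordinary norm. The vector $\theta=|I|^{-1}\sum_ev_e$ satisfies

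$$\|\theta\|=1,\qquad\langle\theta,a\rangle=t(a),\qquad\|a\|^2=t(a)^2+\omega^2|a-t(a)\theta|_2^2\ge\omega^2|a|_2^2 .$$

Coordinatewise nonnegative vectors have nonnegative inner products.

**Lemma 5.3.** Let $\omega^2\le\omega'^2\le(1+\beta)\omega^2$, $a\in\mathcal H(I,\omega)$, $a'\in\mathcal H(I,\omega')$ and $\varsigma\ge\beta|t(a)-t(a')|/4$. Let $(w,w)$ be the projection of $(a-\varsigma\theta,a'-\varsigma\theta)$ onto the cone $\mathcal K=\{(w,w):w\ge0\}$. Then $w_e\le\max\{a_e,a'_e,0\}$ for all $e$.

*Proof.* The optimality conditions are

$$w_e=\frac{(\omega^2a_e+\omega'^2a'_e+o)_+}{\omega^2+\omega'^2},\qquad o=\lambda(t(a)-t(w))+\lambda'(t(a')-t(w))-2\varsigma .$$

If $o>0$, then $t(w)\ge(\omega^2t(a)+\omega'^2t(a'))/(\omega^2+\omega'^2)$. Substitution gives

$$o\le\frac{\omega'^2-\omega^2}{\omega^2+\omega'^2}(t(a)-t(a'))-2\varsigma\le0,$$

a contradiction. So $o\le0$, which proves the claim. ∎

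Taking equal spaces and $a=a'$ shows that the projection $\Pi_+$ onto the nonnegative vectors satisfies $\Pi_+(a-\varsigma\theta)\le a_+$ for all $\varsigma\ge0$.

Fix $\varkappa\in[1,\sqrt n]$ and set

$$\eta=(\varkappa^2/n)^{1/3},\qquad\omega^2=\varkappa/\eta^2\in[\sqrt n,n^{2/3}],\qquad m=\lfloor\omega^2/4096\rfloor .$$

Let $I_1=[\lfloor n/2\rfloor]$, and let $\mathcal E$ be the family of its $m$-element subsets. For $u\in\mathcal H(I_1,\omega)$, define a gate $\gamma$ by

$$\Gamma(u)=\tfrac12\|\Pi_+u\|^2-\tfrac12\|\Pi_+(u-\theta)\|^2,\qquad\gamma(u)=\alpha(4\Gamma(u))\,\chi(\|u\|/2).$$

Define a probability vector $w(u)$ on $\mathcal E$ by normalizing the weights

$$\tilde w_E(u)=\sum_{k=1}^{n^2}\ \prod_{i\in E,\ j\in I_1\setminus E}\alpha\big(n^6(u_i-u_j)+2k(i-j)\big).$$

**Lemma 5.4.** These maps have the following properties.

1. The gradient of $\gamma$ is bounded by $C$, is $C$-Lipschitz, and is supported in $\operatorname{supp}u$. Also $\gamma=1$ within distance $1/4$ of $\theta$.
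2. The map $w$ is well defined and smooth. Its first two derivatives are at most $n^C$ in $|\cdot|_2$. On any ball of radius $n^{-7}$, at most $n^2$ of its coordinates are not identically zero.
3. If $\gamma(u)>0$, then $w_E(u)>0$ implies $E\subseteq\operatorname{supp}u$, and every $\nabla w_E(u)$ is supported in $\operatorname{supp}u$.

*Proof.* Claim 1 follows from $\nabla\Gamma=\Pi_+u-\Pi_+(u-\theta)$, Lemma 5.3 and $\Gamma(\theta)=1/2$.

For each $k$, give index $i$ the key $n^6u_i+2ki$. The product for $E$ is nonzero only if $E$ holds the $m$ largest keys, with a margin exceeding $1/2$. For fixed $k$, at most one set does so anywhere on a ball of radius $n^{-7}$.

Two given keys differ by less than $1$ for at most one $k$. Hence some $k$ separates all pairs by at least $1$, and $\sum_E\tilde w_E\ge1$. At each point at most $n^2$ products are nonzero, and the others vanish with all their derivatives. This proves claim 2.

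If $\gamma(u)>0$, then $\|u\|<4$. By convexity and Lemma 5.3,

$$\tfrac18<\Gamma(u)\le t(\Pi_+u)\le\sum_i(u_i)_+ .$$

If fewer than $m$ coordinates were at least $n^{-2}$, the last sum would be at most $4\sqrt m/\omega+1/n\le1/8$. So the $m$ largest keys are at least $n^4$. A zero coordinate has key at most $n^3$. It therefore lies outside every selected set, and the factors containing it in nonzero products are locally constant. Finally, the gradient of $u_i-u_j$ is $(v_i-v_j)/\omega^2$. This proves claim 3. ∎

The vector $w-\theta$ has coordinate sum zero. We can therefore choose $\omega_0=n^{-C}$ so that $w-\theta$ and its first two derivatives have norm at most $\beta$ in $\mathcal H(\mathcal E,\omega_0)$. Put $\omega_k^2=(1+\beta)^k\omega_0^2$, and let $K$ be the first index with $\omega_K^2\ge64n^3$. Then $K=O(\log n)$ and $\omega_K^2\le2^m\le|\mathcal E|$.

The module has primal variables $\xi=(r,u,a^0,\dots,a^K,b)$ and dual variables $y=(y^0,y^1,y^2)$, where

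$$r,y^0\in\mathbb R,\quad u\in\mathcal H(I_1,\omega),\quad a^k\in\mathcal H(\mathcal E,\omega_k),\quad b,y^1,y^2\in\mathcal H(\mathcal E,\omega_K).$$

For $Y_k=(a^{k-1},a^k)$, put $p_k=\|\Pi_{\mathcal K}(Y_k-\beta\|Y_k\|(\theta,\theta))\|$. For $i\in I_1$, let $\hat v_i=nv_i/|I_1|$ and $\nu_i=0$. For $i\notin I_1$, let $\hat v_i=0$ and $\nu_i=n/(n-|I_1|)$. Define

$$\begin{aligned}Q_i={}&\sqrt\beta\big[y^0(r-\eta\langle\hat v_i,u\rangle)+\langle y^1,a^K\rangle-\langle y^2,b\rangle\big]-\tfrac12\|y\|^2\\&-\frac{\eta n\omega_K^2}{2m}\sum_{E\ni i}(y^1_E-y^2_E)^2-\tfrac\beta2\big(r^2+\|a^K\|^2+\|b\|^2\big),\\[4pt]
\phi_i={}&\frac{\psi(1+\beta^2r)}{4\beta^4}+\nu_i\,\gamma(\beta u)\,\chi(\beta\|a^0\|)\,\psi\big(1+\langle w(\beta u),a^0\rangle\big)+\sum_{k=1}^K\psi(p_k)\\&+\beta^4\big[\alpha(8t(a^K)-\|a^K\|)+\alpha(\|b\|/\beta^2)\big](1+\tanh s).\end{aligned}$$

**Lemma 5.5.** After a rescaling of $y$, these functions form a module with $\Lambda=C\log n$ and $\mu=\Lambda/\varkappa$.

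*Proof.* **(M1).** The mixed Hessian of $Q_i$ has norm at most $C\eta\omega=C\sqrt\varkappa$. Also $I\preceq H_i\preceq(1+2\eta n/m)I\preceq C\varkappa I$. Replacing $y$ by $\sqrt{\Lambda/\varkappa}\,y$ gives the required smoothness and concavity. Directly, $S\preceq\beta I$ and $M^\top H^{-1}M\preceq2\beta I$.

Each $E$ has $m$ elements. The average of the term involving $E\ni i$ is thus $-\frac\eta2\langle y^1-y^2,\Omega(y^1-y^2)\rangle$, where $\langle a,\Omega a\rangle=\omega_K^2|a|_2^2$. Here $0\preceq\Omega\preceq I$, and $\Omega$ is the identity on $\theta^\perp$. With $W=\Omega(I+2\eta\Omega)^{-1}$, maximization over $y$ gives

$$\Psi=\tfrac12\|\xi\|^2-\beta r\,t(u)+\tfrac{\beta\eta}2t(u)^2-\tfrac\beta2\langle a^K+b,W(a^K+b)\rangle\ge\tfrac14\|\xi\|^2 .$$

**(M2).** Each of the $K+3$ terms of $\phi_i$ is nonnegative. Its value, gradient and gradient Lipschitz constant are bounded by absolute constants. The norms cause no singularities, because the outer functions are constant near points where the norms vanish. Each block occurs in at most two terms. This proves (M2).

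**(M3).** Suppose $\|\nabla\Psi-\nabla_\xi\phi\|\le\beta^2$. The equations for $r$ and $u$ read

$$r=\beta t(u)+\frac{\psi'(1+\beta^2r)}{4\beta^2}+O(\beta^2),\qquad u=\beta(r-\eta t(u))\theta+O(\beta).$$

They give $\beta^2r=\psi'(1+\beta^2r)/4+O(\beta^2)$. The argument of $\psi'$ therefore lies in $[1/4,20]$, so $\psi'=4$. Hence $\beta u=\theta+O(\beta)$ and $\gamma(\beta u)=1$.

The gradient of $\psi(p_k)$ is $\psi'(p_k)$ times a unit vector of $\mathcal K$, plus $O(\beta)$. The equation for $b$ is

$$b=\beta W(a^K+b)+O(\beta^2).\tag{16}$$

Together with the equation for $a^K$, it shows that $a^K$ and $b$ are $O(1)$. Each $a^k$ is consequently, up to $O(\beta)$, a sum of at most two nonnegative vectors of norm at most $4+O(\beta)$. These are the contributions of the adjacent terms. In particular, $\|a^k\|\le9$ and $p_k\le20$.

We claim that the contribution of the preceding term to $a^k$ has norm at least $2$. For $k=0$, we have $1+\langle w,a^0\rangle\in[1/4,20]$ and $\chi(\beta\|a^0\|)=1$. The contribution is thus $4w$, whose norm is at least $4$.

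Assume the claim for $k-1$. Then $a^{k-1}=\bar a+O(\beta)$ with $\bar a\ge0$ and $\|\bar a\|\ge2$. Testing the projection against $(\bar a,\bar a)\in\mathcal K$ gives

$$p_k\ge\|\bar a\|/\sqrt{2+\beta}-O(\beta)\ge1 .$$

So $\psi'(p_k)=4$, and the contribution to $a^k$ has norm at least $4/\sqrt2$. This proves the claim.

It follows that $\|a^K\|\ge1$ and $t(a^K)\ge-O(\beta)$. If $t(a^K)\ge\|a^K\|/2$, the first $\alpha$ in the last term of $\phi$ equals $1$. Otherwise, the part of $a^K$ orthogonal to $\theta$ has norm at least $1/2$. Since $W\succeq I/3$ on $\theta^\perp$, (16) gives $\|b\|\ge\beta/6-O(\beta^2)\ge\beta^2$. Then the second $\alpha$ equals $1$. In both cases (M3) holds. ∎

**Lemma 5.6.** For the chain (14) built from this module, there is a disclosure rule under which no shuffling method discloses $s_T$ within $n(T-1)/2$ queries.

*Proof.* Split each epoch into *rounds* of $n$ consecutive queries, with a possibly shorter last round. A complete epoch has at least $n$ queries, so there are at most $T$ rounds.

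At the start of round $j$, disclose all variables of the earlier stages, together with $r$ and $y^0$ of stage $j$. During the round, use radius $n^{-7}$ and enlarge $B$ within stage $j$ as follows.

- At a query to $i\in I_1$, disclose coordinate $i$ of $u$.
- At a query to $i\notin I_1$, take every $E$ for which $\gamma(\beta u)w_E(\beta u)$ is nonzero somewhere on the ball in $V_B$. Disclose coordinate $E$ of $a^0,\dots,a^K$ and $y^1$.

We check that this is a disclosure rule. By Lemma 5.4, at most $n^3$ sets are disclosed in the round. On $V_B$ we therefore have $|t(a^K)|\le n^{3/2}|a^K|_2\le\|a^K\|/8$ and $b=0$. The last term of $\phi_i$ thus vanishes with its gradient. By Lemmas 5.3 and 5.4, the gradients of its other terms lie in $V_{B^+}$.

A set $E$ is disclosed only during a visit to a component outside $I_1$. By Lemma 5.4, all members of $E$ were queried earlier in this round, so their visits are over. No later query in the round is to a member of $E$. Hence the sum over $E\ni i$ in $Q_i$ always has zero gradient on $V_B$. The other terms of $Q_i$ have gradients in $V_{B^+}$, because $b=y^2=0$.

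Finally, $s_j=0$ on $V_B$. Inspection of (14) shows that the derivatives in $s_j$ and in all later stages vanish. So $s_j$ remains undisclosed throughout round $j$. ∎

### D. A Module for Unrestricted Algorithms

For large $\kappa$ we use a dual path with random owners, as in [5], [6]. Let $\xi=(r,b)\in\mathbb R^2$ and $y\in\mathbb R^{N+1}$. Draw $o_1,\dots,o_N$ independently and uniformly from $[n]$, afresh in every stage. Define

$$Q_i=\sqrt\beta(y_0r-y_Nb)-\tfrac12(y_0^2+y_N^2)-\frac{\|y\|^2}{2N}-\frac{nN}2\sum_{k:\,o_k=i}(y_{k-1}-y_k)^2,$$

$$\phi_i=\tfrac14\psi(1+r)+\beta^4\alpha(b/\beta^2)(1+\tanh s).$$

**Lemma 5.7.** After a rescaling of $y$, this is a module with $\eta=1$, $\Lambda=C$ and $\mu=1/(nN^2)$. For the resulting chain there is a disclosure rule under which any ideal run of at most $nNT/16$ queries discloses $s_T$ with probability at most $1/4$.

*Proof.* Replacing $y$ by $y/\sqrt{nN}$ gives (M1), and (M2) is immediate.

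Before rescaling, let $h$ be the column of $H^{-1}$ with index $0$. Summing its defining equations from the right gives

$$N(h_{k-1}-h_k)=h_N+\frac1N\sum_{j\ge k}h_j\quad(1\le k\le N),\qquad1=h_0+h_N+\frac1N\sum_jh_j .$$

So $h$ is positive and decreasing, with $h_{k-1}\le(1+2/N)h_k$ and $h_0\ge1/4$. Thus $h_N\ge1/30$. Under the hypothesis of (M3), we get $r=1+O(\beta)$ and $b=\beta h_Nr+O(\beta^2)\ge\beta^2$. This proves (M3).

Order the coordinates of each stage as $r,y_0,\dots,y_N,b,s$. Keep $B$ equal to an initial segment that ends just before a path edge. When the owner of that edge is queried, extend $B$ up to the next edge, or to the end if none remains. This is a disclosure rule.

The ideal answers do not depend on later owners. They depend on the current owner only through whether it was queried. Each search therefore ends within $n/8$ queries with probability at most $1/8$. To finish all $NT$ searches within the budget, at least half must be this short. By Markov's inequality, that has probability at most $1/4$. ∎

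### E. Main Lower Bound

**Theorem 5.1.** Consider algorithms that find an $\epsilon$-stationary point for every instance of the relevant case of Assumption 2.1, in every dimension. There are absolute constants $c,C>0$ such that the following hold for $n\ge C$.

1. **NC-SC.** Let $\kappa\ge C$ and $\epsilon^2\le c\,l\Delta\min\{1,\mathcal R(n,\kappa)/n\}/\log^2n$. Every shuffling method needs
$$\Omega\Big(\frac{\mathcal R(n,\kappa)\,l\Delta}{\epsilon^2\log^2n}\Big)$$
queries, even if $\mathcal Y=\mathbb R^d$ and $y_0=y^*(x_0)$.

2. **NC-C.** Let $lD/\epsilon\ge Cn^{1/4}\log n$ and $\epsilon^2\le c\,l\Delta/\log^2n$. Every shuffling method needs
$$\Omega\Big(\Big(n+\sqrt n\,\frac{lD}\epsilon\Big)\frac{l\Delta}{\epsilon^2\log^2n}\Big)$$
queries.

3. If in addition $\kappa\ge Cn$ in case 1, or $lD/\epsilon\ge C\sqrt n$ in case 2, the bound holds without the logarithms for all randomized algorithms, whether or not they shuffle.

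*Proof.* Apply Lemma 5.1 to the chain (14), and let $\hat L=C\Lambda$ bound the smoothness of the resulting components. Rescale them as

$$Z\mapsto\frac{l\lambda^2}{\hat L}\hat f_i(Z/\lambda),\qquad\lambda=\frac{6\hat L\epsilon}{lg}.$$

The new components are $l$-smooth and concave in the dual variable, and the condition number is at most $C\Lambda/\mu$. The primal gap is at most $C\Lambda^2\epsilon^2T/(\eta l)$. We may therefore take

$$T=\Big\lfloor\frac{c\,\eta\,l\Delta}{\Lambda^2\epsilon^2}\Big\rfloor .$$

The accuracy assumptions ensure $T\ge2$ in each case below.

Under the budget of Lemma 5.6 or Lemma 5.7, the following holds with probability greater than $1/2$: the primal gradient has norm at least $2\epsilon$ throughout the ball of radius $\lambda/2\ge\epsilon/l$ about the output. By Lemma 2.1, the envelope gradient at the output then also has norm at least $2\epsilon$. Averaging over the random instance yields a fixed instance on which the output is not $\epsilon$-stationary.

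*NC-SC case.* Use the module of Section V-C with $\varkappa=\min\{\kappa/C,\sqrt n\}$. Since $\eta n=(n\varkappa)^{2/3}$ and $\Lambda=C\log n$, Lemma 5.6 gives the lower bound

$$\Omega\big(\min\{(n\kappa)^{2/3},n\}\,l\Delta\epsilon^{-2}/\log^2n\big).$$

For $\kappa\ge Cn$, use instead the path module with $N=\lfloor\sqrt{\kappa/(Cn)}\rfloor$. Lemma 5.7 gives $\Omega(\sqrt{n\kappa}\,l\Delta\epsilon^{-2})$ for all algorithms.

*NC-C case.* Take $\eta=1$, and let the rescaled dual domain be a ball of diameter $D$. The radius condition of Lemma 5.2 holds if $lD/\epsilon\ge C\Lambda\sqrt{\Lambda/\mu}$.

For the module of Section V-C with $\varkappa=\sqrt n$, this condition is $lD/\epsilon\ge Cn^{1/4}\log n$. It gives $\Omega(n\,l\Delta\epsilon^{-2}/\log^2n)$. For $lD/\epsilon\ge C\sqrt n$, use the path module with $N=\lfloor lD/(C\epsilon\sqrt n)\rfloor$. It gives $\Omega(\sqrt n\,l^2D\Delta\epsilon^{-3})$ for all algorithms. These bounds prove all three claims. ∎

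**Remark 5.1.** With independent sampling, the proof of Lemma 4.2 applies with $R=[n]$ and needs no coupling. The proof of Lemma 4.3 applies with $p=0$. Taking $q=\lceil\sqrt{n/L}\rceil$ then replaces $\mathcal R$ by $\sqrt{n\kappa}$ in Theorem 4.1. So, under the hypotheses of Theorem 5.1 and for $\kappa\le n$, shuffling is slower than independent sampling by a factor of at least

$$\min\big\{(n\kappa)^{1/6},\sqrt{n/\kappa}\big\},$$

up to logarithms. This factor peaks at $n^{1/4}$ when $\kappa=\sqrt n$. For $\kappa\ge Cn$, Theorems 4.1 and 5.1 show that no polynomial gap remains.

## VI. Conclusion

For smooth components that are concave in the dual variable, random reshuffling is optimal among shuffling methods up to logarithmic factors, in the parameter ranges of Theorem 5.1. It is near-optimal among all algorithms for NC-SC problems with $\kappa\gtrsim n$, and for NC-C problems with $lD/\epsilon\gtrsim\sqrt n$. The upper bound rests on the cocoercivity of each component in a two-timescale norm. The lower bound rests on the ability of a nonconvex iterate to record which components have already been used. We have not determined the NC-C complexity for $lD/\epsilon\ll n^{1/4}$, nor whether a single-loop method attains the same rates.

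## References

[1] X. Jiang, L. Zhu, A. M.-C. So, S. Cui, and J. Sun, "Shuffling gradient descent-ascent with variance reduction for nonconvex-strongly concave smooth minimax problems," arXiv:2410.04761.

[2] T. Lin, C. Jin, and M. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems," in *ICML*, 2020.

[3] L. Luo, H. Ye, Z. Huang, and T. Zhang, "Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems," in *NeurIPS*, 2020.

[4] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He, "The complexity of nonconvex-strongly-concave minimax optimization," in *UAI*, 2021.

[5] Q. Zhou, "Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization," arXiv:2610.04944.

[6] Y. Peng, Z. Tang, and W. Jia, "On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles," arXiv:2611.04806.

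[7] J. Yang, S. Zhang, N. Kiyavash, and N. He, "A Catalyst framework for minimax optimization," in *NeurIPS*, 2020.

[8] W. Wu *et al.*, "Matching randomized bounds for finite-sum nonconvex-concave optimization," arXiv:2610.16991.

[9] H. Cho and C. Yun, "SGDA with shuffling: Faster convergence for nonconvex-PŁ minimax optimization," in *ICLR*, 2023.

[10] Q. Tran-Dinh, T. H. Tran, and L. M. Nguyen, "Shuffling gradient-based methods for nonconvex-concave minimax optimization," arXiv:2410.22297.

[11] G. Malinovsky, A. Sailanbayev, and P. Richtárik, "Random reshuffling with variance reduction: New analysis and better rates," in *UAI*, 2023.

[12] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov, "Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling," arXiv:2502.14648.

[13] K. Emmanouilidis, "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

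[14] D. Nagaraj, P. Jain, and P. Netrapalli, "SGD without replacement: Sharper rates for general smooth convex functions," in *ICML*, 2019.

[15] Z. Liu, "Random reshuffling dominates stochastic gradient descent," arXiv:2606.32005.

[16] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NeurIPS*, 2013.

[17] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *ICML*, 2017.

[18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[19] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," in *NeurIPS*, 2021.

[20] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

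[21] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," in *NeurIPS*, 2022.

[22] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *NeurIPS*, 2011.
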